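# A second-moment proof of the risk bounds for thresholding estimators of differential association structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the $L_1$ and $L_2$ risk bounds of Ghoreishi and Wu for the thresholding estimator of the difference between the association structures of two contingency tables. The original proof rests on a sub-Gaussian maximal inequality. Ours uses instead the fact that the variances of the cell proportions in a sample of size $n$ add up to at most $1/n$. It treats both losses at once, removes the logarithmic factors, and doubles the exponent of the sample size in the $L_2$ bound.

**Mathematics Subject Classification (2020).** 62H17, 62H12

**Keywords.** Contingency tables, intrinsic association parameters, thresholding estimator, sparsity

## 1. Introduction

Association between ordinal variables is commonly described by assigning scores to their categories, see [6, 7]. Ghoreishi and Wu [5] used such scores to compare two tables. Following the work of Cai and Zhang [2] on correlation matrices, they thresholded the differences of the estimated association parameters. Their main result, [5, Theorem 3.2], bounds the total risk when the true differences lie in an $\ell_q$ ball.

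To our knowledge, theirs is the only earlier proof. Its deterministic part bounds each error both by the size of the true difference and by the threshold. This argument is standard, see [1, 2, 4]. We retain it and give it in full. Its probabilistic part treats the cell errors as sub-Gaussian variables of scale $1/(2\sqrt n)$, proves a maximal inequality through moment generating functions, and estimates two fractional moments of the threshold separately.

We replace this whole probabilistic part by one sum of binomial variances. That calculation is folklore in distribution estimation, see Waggoner [9]. Kontorovich and Painsky [8, Section 8.1] bound the largest cell error in the same way, and finer estimates appear in [3, 8]. Our contribution is the observation that it suffices here and gives a stronger theorem.

The paper has two aims.

- We prove [5, Theorem 3.2] in full, with no exponential moments, tail bounds or sub-Gaussian assumption.
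- We show that the same few lines improve both of its bounds.

Section 2 describes the setting and Section 3 states the results. Section 4 gives two examples concerning their limits. The proofs, which rely on no cited result, are in the appendix.

## 2. Preliminaries

### 2.1. Notations and Definitions

Consider two independent $I\times J$ tables, $t=1,2$, with $I,J\ge2$. As in [5], the counts $n_{ijt}$ of table $t$ are multinomial, with sample size $n_t\ge1$ and cell probabilities $p_{ijt}$. Write

$$
\hat p_{ijt}=\frac{n_{ijt}}{n_t},\qquad e_t=\max_{i,j}|\hat p_{ijt}-p_{ijt}|,\qquad N=\frac1{n_1}+\frac1{n_2}.
$$

The row scores $(\mu_{ik})_{i=1}^I$, $1\le k\le I-1$, are known orthonormal vectors, each with zero sum. The same holds for the column scores $(\nu_{jk'})_{j=1}^J$, $1\le k'\le J-1$.

### 2.2. Differential association structure

The link $\psi:(0,1)\to\mathbb R$ has a bounded derivative, as assumed in [5, Section 2.3], and $M=\sup|\psi'|$. (The absolute value is omitted from the definition of $M$ in [5], but is used in the proofs there.) Thus $\psi$ is $M$-Lipschitz. To allow empty cells, we extend it continuously to $[0,1]$.

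The differential association parameters and their naive estimators are

$$
d_{kk'}=\sum_{i,j}\mu_{ik}\nu_{jk'}\{\psi(p_{ij1})-\psi(p_{ij2})\},\qquad
\hat d_{kk'}=\sum_{i,j}\mu_{ik}\nu_{jk'}\{\psi(\hat p_{ij1})-\psi(\hat p_{ij2})\}.
$$

### 2.3. Thresholding functions

As in [1, 5], a thresholding rule is a family of functions $S_\lambda$, $\lambda\ge0$, such that for some constant $c>0$,

- (i) $|S_\lambda(z)|\le c|y|$ whenever $|z-y|\le\lambda$;
- (ii) $S_\lambda(z)=0$ whenever $|z|\le\lambda$;
- (iii) $|S_\lambda(z)-z|\le\lambda$ for every $z$.

The soft rule $S_\lambda(z)=\operatorname{sgn}(z)\max\{|z|-\lambda,0\}$ qualifies with $c=1$, since $|z-y|\le\lambda$ implies $|z|-\lambda\le|y|$. The adaptive lasso rule is another example, see [1].

The differential association adaptive thresholding estimator (DAATE) of [5] is

$$
\hat d^{DAATE}_{kk'}=S_\lambda(\hat d_{kk'}),\qquad \lambda=M\,\frac{I+J}{2}\,(e_1+e_2). \tag{2.1}
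$$

It is defined there with the soft rule. We allow any rule satisfying (i)–(iii).

The level $\lambda$ depends on the unknown probabilities. Neither [5, Theorem 3.2] nor our theorem covers the cross-validated level used in the numerical work of [5], or the logarithmic link, whose derivative is unbounded.

## 3. Theoretical results

The main result is Theorem 3.2. Theorem 3.1 is a by-product of the same calculation and is not needed for it.

### 3.1. Upper bound for the risk of $\hat d_{kk'}$

**Theorem 3.1.** *For all scores and all cell probabilities,*

$$
E\sum_{k,k'}|\hat d_{kk'}-d_{kk'}|^2\le 2M^2N.
$$

In particular, each component has $L_2$ risk at most $2M^2N$ and $L_1$ risk at most $M\sqrt{2N}$. This gives [5, Theorem 3.1] without its factors depending on $I$ and $J$.

### 3.2. Upper bound for the risk of $\hat d^{DAATE}_{kk'}$

For $0\le q<1$, let $\mathcal U_q$ be the class of pairs of tables satisfying

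$$
\sum_{k,k'}|d_{kk'}|^q\le T_q(I,J). \tag{3.1}
$$

When $q=0$, the sum counts the nonzero $d_{kk'}$. The worst-case total risk under $L_r$ loss is

$$
R_r=\sup_{\mu,\nu,\,\mathcal U_q}E\sum_{k,k'}|\hat d^{DAATE}_{kk'}-d_{kk'}|^r .
$$

**Theorem 3.2.** *Let $\sigma=M(I+J)\sqrt{2N}$. For $r=1,2$, the estimator (2.1) satisfies*

$$
R_r\le(1+c)^q\,T_q(I,J)\,\sigma^{r-q}. \tag{3.2}
$$

*Consequently, with the constants $C_r=(1+c)^q(\sqrt2M)^{r-q}$, which are free of $I,J,n_1,n_2$, we have*

*i) under $L_1$ loss,*

$$
R_1\le C_1T_q(I,J)(I+J)^{1-q}(1+\log(2IJ))^{\frac{1-q}2}\Big\{\frac1{n_1}+\frac1{n_2}\Big\}^{\frac{1-q}2};
$$

*ii) under $L_2$ loss,*

$$
R_2\le C_2T_q(I,J)(I+J)^{2-q}(1+\log(2IJ))^{\frac{2-q}4}\Big\{\frac1{n_1}+\frac1{n_2}\Big\}^{\frac{2-q}4}.
$$

Parts i) and ii) are exactly the assertions of [5, Theorem 3.2]. The bound (3.2) has no logarithm, and for $r=2$ it has $N^{(2-q)/2}$ in place of $N^{(2-q)/4}$.

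## 4. Examples

These examples play no part in the proofs. In both, $\psi(x)=x$ and $n_1=n_2=n$. The first row score vector and the first column score vector have the form $(1,-1,0,\dots,0)/\sqrt2$. Let $p_{ij2}=1/4$ for $i,j\le2$ and $p_{ij2}=0$ otherwise, and put

$$
p_{ij1}=p_{ij2}+\delta\mu_{i1}\nu_{j1},\qquad 0<\delta<1/2.
$$

Then $d_{11}=\delta$ and the other differences vanish, so we take $T_q(I,J)=\delta^q$.

**Example 4.1 (the order of (3.2) is attained).** Let $I+J\ge8$, so that $|\hat d_{11}-\delta|\le2(e_1+e_2)\le\lambda/2$. For large $n$, take $\delta=\sigma/8=(I+J)/(4\sqrt n)$.

By the central limit theorem, the probability of the event $|\hat p_{112}-1/4|\ge n^{-1/2}$ is at least an absolute constant $a>0$ for large $n$. On this event $\lambda\ge2\delta$, so $|\hat d_{11}|\le\lambda$, and the estimate of $d_{11}$ is zero by (ii). Hence

$$
R_r\ge a\delta^r=a\,T_q(I,J)(\sigma/8)^{r-q}.
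$$

This lower bound concerns the estimator (2.1). It is not a minimax statement.

**Example 4.2 (the hard rule).** The rule $S_\lambda(z)=z\mathbf 1\{|z|\ge\lambda\}$ is listed in [5] as satisfying (i)–(iii). However, it violates (i), as noted in [1], and for $q>0$ the bounds i) and ii) are false for it.

Take $I=J=n=2$. With probability at least $1/64$, the first table has one observation in each diagonal cell and the second has one in each off-diagonal cell. Then $\hat d_{11}=1$ and $\lambda=1-\delta$, so the error is $1-\delta>1/2$. The risk therefore stays above $1/256$, while both bounds tend to zero with $\delta$.

## Appendix

We use only one fact about the sampling. Each count is binomial and the cell probabilities sum to one, so

$$
E e_t^2\le E\sum_{i,j}(\hat p_{ijt}-p_{ijt})^2=\sum_{i,j}\frac{p_{ijt}(1-p_{ijt})}{n_t}\le\frac1{n_t}. \tag{A.1}
$$

**Proof of Theorem 3.1.** The arrays $(\mu_{ik}\nu_{jk'})_{i,j}$ are orthonormal in $\mathbb R^{I\times J}$. Bessel's inequality, the Lipschitz property of $\psi$ and $(x+y)^2\le2(x^2+y^2)$ give

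$$
\sum_{k,k'}|\hat d_{kk'}-d_{kk'}|^2\le2M^2\sum_{t=1}^2\sum_{i,j}(\hat p_{ijt}-p_{ijt})^2 .
$$

Take expectations and apply (A.1). $\square$

**Proof of Theorem 3.2.** Fix $k,k'$ and write $d=d_{kk'}$, $\hat d=\hat d_{kk'}$ and $D=|S_\lambda(\hat d)-d|$. Since $\psi$ is $M$-Lipschitz and the scores are unit vectors, every sample satisfies

$$
|\hat d-d|\le M(e_1+e_2)\sum_{i,j}|\mu_{ik}\nu_{jk'}|\le M(e_1+e_2)\sum_{i,j}\frac{\mu_{ik}^2+\nu_{jk'}^2}{2}=\lambda .
$$

Hence $D\le(1+c)|d|$ by (i), and $D\le2\lambda$ by (iii). The second inequality and (A.1) give

$$
ED^2\le M^2(I+J)^2\cdot2\,(Ee_1^2+Ee_2^2)\le\sigma^2 .
$$

As $(ED)^2\le ED^2$, it follows for both $r=1$ and $r=2$ that

$$
ED^r\le(ED^2)^{r/2}\le\min\{(1+c)|d|,\ \sigma\}^r\le(1+c)^q|d|^q\sigma^{r-q}.
$$

If $d=0$, every term here is zero, including when $q=0$. Summing over $k,k'$ and using (3.1) proves (3.2).

Finally, let $L=1+\log(2IJ)$, so that $N\le2\le L$. The right side of (3.2) equals $C_rT_q(I,J)(I+J)^{r-q}N^{(r-q)/2}$. Part i) follows from $N\le LN$, and part ii) from $N\le(LN)^{1/2}$. $\square$
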